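# Weighted Flow Diffusion in Sparse Graphs with Node Attributes: a Sharp Threshold and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted flow diffusion looks for a cluster around a seed node after reweighting each edge by a Gaussian kernel $\exp(-\gamma\|X_i-X_j\|^2)$ of the node attributes. The guarantees of Yang and Fountoulakis for this method take $\gamma\to0$ and require an attribute signal-to-noise ratio $\mu\gg\sqrt{\log n}$, where $n$ is the size of the graph. We ask how much signal the method needs when $\gamma$ may be chosen freely, and we answer this question for a random cluster of $k$ nodes in a graph of bounded average degree. For fixed $\gamma$, the best F1 score jumps from 0 to 1 at $\mu^2\Psi(\gamma)=\log\log k$, where $\Psi$ is an explicit function that does not depend on the degrees or on the attribute dimension. The conductance of the cluster predicts this threshold correctly only when $\gamma\le1/2$. For narrower kernels, mass escapes along chains of nodes with intermediate attributes, and $\Psi(\gamma)$ grows like $\gamma^{1/3}$. As a consequence, some choice of $\gamma$ recovers the cluster if and only if $\mu\gg(\log\log k)^{1/3}$.

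## 1 Introduction

A local graph clustering algorithm receives one node of an unknown cluster and tries to find the other nodes while reading only a small part of the graph [1, 19]. When the nodes carry attributes, a natural approach is to weaken the edges that join dissimilar nodes and then run a diffusion from the seed. Yang and Fountoulakis [20] proposed to do this with the Gaussian kernel and flow diffusion [8], and they proved recovery guarantees in a contextual random graph model.

Their analysis makes every edge inside the target cluster much heavier than every edge that leaves it. With the noise normalized to one, it takes $\gamma=o(1/\log n)$ and requires $\mu=\omega(\sqrt{\log n})$. Their guarantee for a cluster that is merely connected requires $\mu=\omega(\sqrt{\log n\log k})$. Their experiments suggest that a signal of order $\sqrt{\log n}$ is necessary. It would be surprising, however, if an algorithm that never sees most of the graph had to pay for its size. Moreover, both the theory and the synthetic experiments use a very wide kernel. This leaves open what the algorithm can do when its bandwidth is tuned.

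### 1.1 Our contributions

We determine the signal that weighted flow diffusion needs, at every bandwidth, when the expected degrees are bounded. The algorithm is not modified. Here recovery means that the F1 score against the giant component of the target cluster tends to one.

Our main result is a sharp threshold at $\mu^2\Psi(\gamma)=\log\log k$, where

$$\Psi(\gamma)=\min_{0<r\le1}\big[\gamma r^2+J(r)\big],\qquad J(r)=\frac14\sum_{j\ge0}\big(1-(2j+1)r\big)_+^2. \tag{1}$$

It holds for all $\gamma=o(\log\log k)$. Above the threshold, the algorithm recovers the cluster in a general sparse model with sub-Gaussian noise, whatever the value of $n$. Below the threshold, in the Gaussian planted cluster model with $n\gg k^2$, the F1 score tends to zero for every source mass. For larger $\gamma$, recovery is possible in that model exactly when $\mu^3\gg\min(\gamma,\log k)$.

It follows that the signal needed by the tuned algorithm is $\mu\gg(\log\log k)^{1/3}$. The single choice $\gamma=\log\log k$ succeeds whenever any choice does. Thus the kernel should become narrower as the cluster grows, and the scale $\sqrt{\log n}$ is a consequence of the wide kernel.

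### 1.2 Previous work

Flow diffusion was introduced in [8]. Its quadratic version is a weighted form of the divisible sandpile [13]. The statistical study of local clustering began with [10], for $\ell_1$-regularized PageRank. The closest work to ours is [20]. It was followed by an analysis with noisy labels in place of attributes [3], which needs an internal edge probability $p=\omega(\sqrt{\log k/k})$, and by a query-dependent version [21], which keeps the requirement $\mu=\omega(\sqrt{\log n})$. The $\ell_1$ diffusion of [18] recovers a cluster when all of its nodes are closer to the seed, in a learned metric, than all other nodes. To our knowledge, no threshold was known for kernel-weighted flow diffusion at bounded degree.

Zhu, Lattanzi and Mirrokni [22] showed that PageRank recovers a set whose internal mixing time is small compared with its inverse conductance. This was applied to geometric graphs in [9]. Proposition 2.2 below is a statement of the same kind for flow diffusion. To reach the threshold, we apply it with a cut that differs from the boundary of the target cluster.

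The balance in (1), between the weight of a long hop and the rarity of a route made of short hops, is analogous to variable-range hopping in disordered conductors [2, 17]. Such routes also cause chaining in single linkage clustering [11]. Our proofs use the stability of the giant component [4, 14], expander extraction by pruning as in [12], and a standard inequality from the entropy method [6].

## 2 Weighted flow diffusion and a deterministic recovery criterion

In this section we recall the algorithm and its locality. We then give a condition, valid in any weighted graph, under which its output covers most of a given set.

### 2.1 Notations and basic properties

Let $G=(V,E)$ have $n$ nodes with attributes $X_i\in\mathbb R^d$. For $\gamma>0$, the edge $(i,j)$ has weight $w_{ij}=\exp(-\gamma\|X_i-X_j\|^2)$, and we call $\|X_i-X_j\|$ its length. Let $L$ be the weighted Laplacian and let
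$$\mathcal E(f)=f^TLf=\sum_{(i,j)\in E}w_{ij}(f_i-f_j)^2.$$
We write $\mathbf 1_U$ for the indicator vector of $U$, $G[U]$ for the induced subgraph, and $w(\partial U)$ for the total weight of the edges leaving $U$. Paths do not repeat nodes.

We use unit sink capacities. Given a seed $s$ and a source mass $\Delta>0$, weighted flow diffusion [20] solves

$$\min_{x\ge0}\ \tfrac12x^TLx+x^T(\mathbf 1-\Delta\mathbf 1_s) \tag{2}$$

and returns $S=S(\Delta)=\mathrm{supp}(x^*)$. The solution is unique when $\Delta$ is less than the size of the connected component of $s$. For all other $\Delta$ we define $S$ to be that component.

**Proposition 2.1.** *If $\Delta$ is less than the size of the component of $s$, then the final mass $m=\Delta\mathbf 1_s-Lx^*$ satisfies*
$$0\le m\le1,\qquad m_i=1\ \text{ for all } i\in S. \tag{3}$$
*Moreover, the component can be ordered as $s=v_1,v_2,\dots$ so that every $S(\Delta)$ is an initial segment, and $v_{j+1}$ is a neighbor of $\{v_1,\dots,v_j\}$ chosen by looking only at the weighted edges incident to that set.*

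These properties are standard, and Appendix A includes a proof. Since $\sum_im_i=\Delta$, we always have $|S|\le\Delta$.

### 2.2 Recovery of a well-connected set

We say that $H\subseteq V$ has *Poincaré constant* $\Lambda$ if

$$\sum_{i\in H}(f_i-\bar f)^2\le\Lambda\,\mathcal E(f)\quad\text{for all } f, \tag{4}$$

where $\bar f$ is the average of $f$ over $H$.

**Proposition 2.2.** *Let $H\subseteq U\subseteq V$, where $H$ has $h$ nodes and Poincaré constant $\Lambda$. Let $\xi=\Lambda\log(1+h)\,w(\partial U)/h$. If $\Delta\ge(1+\beta)h$ for some $\beta>0$ and the seed is uniform in $H$, then*
$$\mathbb E_s|H\setminus S|\le(1+1/\beta)\big(|U\setminus H|+3\xi^{1/3}h\big).$$

The set $U$ appears only in the analysis. We may therefore add a small fraction of wrong nodes to $U$ if this makes its boundary much lighter.

## 3 Statistical guarantees under sparse contextual random graph models

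We use a version of the model of [20] with bounded expected degrees. All limits are taken as $k\to\infty$, and "whp" means with probability $1-o(1)$. The parameters $n$, $\mu$ and $\gamma$ are deterministic and may depend on $k$.

**Definition 3.1 (Sparse contextual local random model).** Fix constants $a>1$, $D$ and $d$. Let $K\subseteq V$ have $k$ nodes. Edges are drawn independently. A pair inside $K$ is an edge with probability $a/k$. The other pairs have arbitrary probabilities, provided that every node has expected degree at most $D$. The attributes are $X_i=\mu_i+Z_i\in\mathbb R^d$, where $\mu_i=0$ for $i\in K$ and $\|\mu_i\|\ge\mu>0$ for $i\notin K$. The noise coordinates $Z_{i\ell}$ are independent of each other and of the edges, and $\mathbb P(|Z_{i\ell}|\ge t)\le2e^{-t^2/2}$ for all $t\ge0$.

In the notation of [20], our $\mu$ is $\hat\mu/\hat\sigma$ and our $\gamma$ is $\gamma\hat\sigma^2$. The model includes sparse contextual stochastic block models with any number of blocks. Our lower bounds are proved in the following special case.

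**Definition 3.2 (Gaussian planted cluster model).** Every pair that is not inside $K$ is an edge with probability $b/n$, where $b>1$ is a constant and $n/k^2\to\infty$. The noise is $Z_i\sim N(0,I_d)$, and $\mu_i=\mu\mathbf e$ for $i\notin K$, where $\mathbf e$ is a unit vector.

At bounded degree $G[K]$ is disconnected, so we take its largest component $K_0$ as the target. It has $(\zeta+o(1))k$ nodes whp, where $\zeta>0$ solves $\zeta=1-e^{-a\zeta}$. For example, the sparsest synthetic experiment in [20] has $a=5$, which gives $\zeta\approx0.993$. The seed is uniform in $K_0$, and
$$\mathrm{F1}(S)=\frac{2|S\cap K_0|}{|S|+|K_0|}.$$

Before stating the results we explain informally where (1) comes from. Mass can leave the cluster along a path whose attributes move from $0$ to $\mu\mathbf e$ in hops of length $r\mu$. The first half of the path lies in $K$ and the second half lies outside. The nodes of such a path have unusual attributes, so only a fraction of about $e^{-\mu^2J(r)}$ of the cluster is attached to one. The path conducts at rate about $e^{-\gamma r^2\mu^2}$. The best $r$ therefore gives an escape rate of $e^{-\mu^2\Psi(\gamma)}$. The mass must travel a distance of order $\log k$ to fill the cluster, which suggests comparing $\mu^2\Psi(\gamma)$ with $\log\log k$.

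The next lemma describes $\Psi$ and shows that no other sequence of hops is cheaper.

**Lemma 3.3.** *The following hold.*

1. *$\Psi(\gamma)\ge\gamma/(1+4\gamma)$, with equality if and only if $\gamma\le1/2$.*
2. *$\frac1{24r}-\frac18\le J(r)\le\frac1{24r}$, and $(3\gamma/256)^{1/3}-\frac18\le\Psi(\gamma)\le(3\gamma/256)^{1/3}$.*
3. *If $y_0,\dots,y_\ell\in[0,1]$ with $y_0=0$ and $y_\ell=1$, then*
$$\gamma\max_i(y_{i+1}-y_i)^2+\frac12\sum_i\min(y_i,1-y_i)^2\ge\Psi(\gamma).$$

In particular, $\Psi(\gamma)=\Theta(\min(\gamma,\gamma^{1/3}))$.

**Theorem 3.4 (Recovery above the threshold).** *In the model of Definition 3.1, suppose that for some fixed $\epsilon>0$,*
$$\mu^2\Psi(\gamma)\ge(1+\epsilon)\log\log k\qquad\text{and}\qquad\min(\gamma,\log k)=o(\mu^3).$$
*Let $\Delta=(1+\beta)\zeta k$ for a fixed $\beta>0$. Then whp*
$$|K_0\setminus S|=o(k)\qquad\text{and}\qquad|S\setminus K_0|\le(\beta+o(1))|K_0|.$$
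*If $\beta\to0$ slowly enough, then $\mathrm{F1}(S)\to1$ in probability.*

**Theorem 3.5 (No recovery below the threshold).** *In the model of Definition 3.2, for every $\epsilon\in(0,1)$ there is $c=c(\epsilon,a,b,d)>0$ such that if*
$$\mu^2\Psi(\gamma)\le(1-\epsilon)\log\log k\qquad\text{and}\qquad\gamma\le c\log\log k,$$
*then $\sup_\Delta\mathrm{F1}(S(\Delta))\to0$ in probability.*

Theorem 3.5 allows the source mass to be chosen with knowledge of the ground truth. Since $\Psi(\gamma)\le\gamma$, it shows that a bandwidth $\gamma=o(1/\log n)$ fails whenever $\mu=O(\sqrt{\log n})$. This agrees with the experiments in [20]. By Theorem 3.4, changing the bandwidth to $\gamma=1/2$ lowers the threshold to $\mu=\sqrt{6\log\log k}$.

It is useful to compare the threshold with the conductance of the cluster. For Gaussian noise, the mean weight of an edge leaving $K$ is $\exp(-\mu^2\gamma/(1+4\gamma))$ times the mean weight of an edge inside $K$. By Lemma 3.3, this is the correct escape exponent exactly when $\gamma\le1/2$. It never exceeds $\mu^2/4$, so it would suggest that $\mu\ge2\sqrt{\log\log k}$ is needed at every bandwidth. For larger $\gamma$, however, a heavy edge leaving $K$ usually ends at a node whose other edges are light, and little mass gets past that node.

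The gain from narrowing the kernel has a limit. A very narrow kernel nearly disconnects the nodes of $K$ that have unusual attributes, and the mass escapes before it fills them.

**Theorem 3.6 (No recovery with too narrow a kernel).** *In the model of Definition 3.2, suppose that $\mu^3\le C\min(\gamma,\log k)$ for a constant $C$. Then there is $c'=c'(C,a,b,d)>0$ such that whp $\sup_\Delta\mathrm{F1}(S(\Delta))\le1-c'$.*

The table collects the consequences for the Gaussian planted cluster model. In the first three rows, the best F1 score tends to 1 if $\mu^2$ exceeds the stated value by a factor $1+\epsilon$, and to 0 if it falls short by a factor $1-\epsilon$.

| Bandwidth | Required signal |
|---|---|
| $\gamma\le1/2$ | $\mu^2=(4+1/\gamma)\log\log k$ |
| fixed $\gamma>1/2$ | $\mu^2=\log\log k/\Psi(\gamma)$ |
| $1\ll\gamma\ll\log\log k$ | $\mu^2=\big(256/(3\gamma)\big)^{1/3}\log\log k$ |
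| $\gamma=\Omega(\log\log k)$ | recovery if and only if $\mu^3\gg\min(\gamma,\log k)$ |

**Corollary 3.7 (The cube-root law).** *In the model of Definition 3.2, one can choose $\gamma$ and $\Delta$ so that $\mathrm{F1}(S)\to1$ in probability if and only if*
$$\frac{\mu}{(\log\log k)^{1/3}}\to\infty.$$
*Under this condition, $\gamma=\log\log k$ works in every model of Definition 3.1.*

The lower bounds concern this algorithm and are not information-theoretic. Consider a search that knows $\mu$ and visits only nodes with $\|X_i-X_s\|\le\mu/2$. By Lemma C.2 and Step 2 in Appendix B.3, it recovers $K_0$ as soon as $\mu\to\infty$. Corollary 3.7 shows how little the Gaussian kernel loses by comparing each node only with its neighbors.

## 4 Conclusion and future work

We have found the attribute signal that weighted flow diffusion needs in sparse random graphs. It does not depend on the size of the graph, it has a sharp threshold at each moderate bandwidth, and its smallest scale is $(\log\log k)^{1/3}$. The results are asymptotic and we report no experiments. Unlike the guarantees in [20], they allow $o(k)$ false negatives. Interesting directions for future work are to describe the critical window, to extend the lower bounds to $n=O(k^2)$, and to let the attribute dimension grow.

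## A Optimal solutions of flow diffusion

We prove Proposition 2.1. The gradient of (2) is $\mathbf 1-m$, so any $x\ge0$ that satisfies (3) is optimal. Two optimal solutions differ by a vector that is constant on each component. The objective separates over components, and its linear coefficients have positive sum on each one. Hence the solution is unique.

For $\Delta\le1$ the solution is $x=0$. Starting from $\Delta=1$ and $A=\{s\}$, we maintain a connected set $A\supseteq\mathrm{supp}(x)$ such that $m=1$ on $A$ and $0\le m\le1$ everywhere. While $A$ is not the whole component, the principal submatrix $L_A$ is an irreducible nonsingular M-matrix, so its inverse has positive entries.

Increase $\Delta$ at unit rate and increase $x$ on $A$ at rate $L_A^{-1}\mathbf 1_s$. This leaves $m$ unchanged except at the outside neighbors of $A$, where it increases. When a neighbor reaches mass 1, append it to $A$, breaking ties at random. Condition (3) holds throughout, and the process ends when $\Delta$ equals the size of the component. The order in which the nodes are appended has the required properties. ∎

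## B Proofs

Throughout this section we write $\tau=\log\log k$ and $\mathcal B=\mu^2\Psi(\gamma)$. Given a constant $M$, a node $i$ is *typical* if $\|Z_i\|\le M$.

### B.1 Proof of Proposition 2.2

By (4), $H$ lies in one component of $G$. If $\Delta$ is at least the size of that component, there is nothing to prove.

Otherwise, for $\lambda>0$ let $\Pi=\lambda(L+\lambda I)^{-1}$. This matrix is symmetric and entrywise nonnegative, and $\Pi\mathbf 1=\mathbf 1$. Let $\pi=\Pi\mathbf 1_s$. By (3) we have $(L+\lambda I)x^*\ge\Delta\mathbf 1_s-\mathbf 1$, and applying $\Pi$ gives $\lambda x^*\ge\Delta\pi-\mathbf 1$. Thus $i\notin S$ implies $h\pi_i\le1/(1+\beta)$, and therefore

$$|H\setminus S|\le(1+1/\beta)\sum_{i\in H}|h\pi_i-1|. \tag{5}$$

We first show that $\pi$ is nearly constant on $H$. Let $f_i=\sqrt{1+h\pi_i}$. Use the inequality $4(\sqrt y-\sqrt z)^2\le(y-z)(\log y-\log z)$ on each edge, together with $L\pi=\lambda(\mathbf 1_s-\pi)$ and $0\le\log f_i^2\le\log(1+h)$. This gives
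$$4\mathcal E(f)\le h\,\pi^TL\log f^2=h\lambda(\mathbf 1_s-\pi)^T\log f^2\le h\lambda\log(1+h).$$
Let $i,j$ be independent and uniform in $H$. By (4), $\mathbb E(f_i-f_j)^2\le\Lambda\lambda\log(1+h)/2$. Also $\mathbb E(f_i+f_j)^2\le4\mathbb Ef_i^2\le8$. Writing $\pi(H)=\sum_{i\in H}\pi_i$, the Cauchy–Schwarz inequality gives

$$\frac1h\sum_{i\in H}|h\pi_i-\pi(H)|\le\mathbb E|f_i^2-f_j^2|\le2\sqrt{\Lambda\lambda\log(1+h)}. \tag{6}$$

Next we show that $\pi(H)$ is close to one on average. Since $I-\Pi\preceq L/\lambda$,

$$\sum_{s\in H}(1-\pi(H))=\mathbf 1_H^T\Pi\mathbf 1_{V\setminus H}\le|U\setminus H|+\mathbf 1_U^T(I-\Pi)\mathbf 1_U\le|U\setminus H|+\frac{w(\partial U)}\lambda. \tag{7}$$

Choose $\lambda$ so that $\Lambda\lambda\log(1+h)=\xi^{2/3}$, or let $\lambda\to0$ if $\xi=0$. Then $w(\partial U)/\lambda=\xi^{1/3}h$, and the result follows from (5)–(7). ∎

### B.2 Proof of Lemma 3.3

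For part 1, keep only the term $j=0$ in $J$. The function $\gamma r^2+(1-r)^2/4$ has minimum $\gamma/(1+4\gamma)$, attained only at $r=1/(1+4\gamma)$. The dropped terms vanish there if and only if $r\ge1/3$, that is, $\gamma\le1/2$.

For part 2, let $g(t)=(1-t)_+^2$. Then $8rJ(r)$ is the midpoint sum of $g$ on $[0,\infty)$ with mesh $2r$. Since $g$ is nonincreasing and convex,
$$\frac{1-3r}3\le\int_r^\infty g\le8rJ(r)\le\int_0^\infty g=\frac13.$$
Allowing $r>1$ in (1) does not change the minimum. The bounds on $\Psi$ follow because $\min_{r>0}\big[\gamma r^2+\frac1{24r}\big]=(3\gamma/256)^{1/3}$.

For part 3, let $r=\max_i|y_{i+1}-y_i|$. Choose $i$ with $y_i\le\frac12<y_{i+1}$ and let $u=\frac12-y_i$. For $j\ge0$,
$$|y_{i-j}-\tfrac12|\le u+jr,\qquad|y_{i+1+j}-\tfrac12|\le r-u+jr.$$
If one of these indices is out of range, the corresponding right-hand side is at least $\frac12$, because $y_0=0$ and $y_\ell=1$. Since $\min(y,1-y)=\frac12-|y-\frac12|$, we get
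$$\frac12\sum_{i'}\min(y_{i'},1-y_{i'})^2\ge\frac12\sum_{j\ge0}\Big[(\tfrac12-u-jr)_+^2+(\tfrac12-r+u-jr)_+^2\Big]\ge\sum_{j\ge0}(\tfrac12-\tfrac r2-jr)_+^2,$$
where the last step is convexity. The final sum equals $J(r)$. ∎

### B.3 Proof of Theorem 3.4

We first note that $\mu\to\infty$. If $\gamma>\log k$, this is immediate from the second hypothesis. Otherwise $\tau\le\mathcal B\le\mu^2\gamma^{1/3}=o(\mu^3)$.

Fix $\nu\in(0,\zeta/4)$ and take $\delta$ from Lemma C.1. Fix $t<1$ with $t(1+\epsilon)>1$, and let
$$q=\max_i\mathbb E\big[e^{t\|Z_i\|^2/2};\ \|Z_i\|>M\big].$$
For $t<t'<1$, integrating the tail bound gives $\mathbb Ee^{t'\|Z_i\|^2/2}\le(2/(1-t'))^d$. Hence $q\to0$ as $M\to\infty$, uniformly in $k$. Fix $M$ large enough for Lemma C.2 and such that $Dq\le\nu\min(\nu,\delta)$. Each node is atypical with probability at most $q$. Let $H\subseteq K_0$ be the set of typical nodes given by Lemma C.2.

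**Step 1: crossing paths are light.** Call a path *crossing* if its first node is typical and in $K$, its last node is typical and outside $K$, and all its other nodes are atypical. Let $g_P$ be the length of the longest edge of $P$, and define
$$\Sigma(\gamma)=\sum_{P\text{ crossing}}e^{-\gamma g_P^2}.$$

Let $\mu'=\mu-2M$. For a node $i$ on a crossing path, let $y_i$ be the point of $[0,\mu']$ nearest to $\|X_i\|-M$. These numbers start at $0$, end at $\mu'$, and change by at most $g_P$ along each edge. If $i\in K$ then $\|Z_i\|\ge y_i$. If $i\notin K$ and $y_i<\mu'$ then $\|Z_i\|\ge\mu-\|X_i\|\ge\mu'-y_i$. Applying part 3 of Lemma 3.3 to $y/\mu'$ gives
$$\gamma g_P^2+\frac12\sum_{i\text{ interior to }P}\|Z_i\|^2\ge\mu'^2\Psi(\gamma).$$
It follows that
$$e^{-\gamma g_P^2}\le e^{-t\gamma g_P^2}\le e^{-t\mu'^2\Psi(\gamma)}\prod_{i\text{ interior to }P}e^{t\|Z_i\|^2/2}.$$
The expected number of paths with $\ell$ edges that start in $K$ is at most $kD^\ell$, and the attributes are independent of the edges. Therefore, for every $\gamma>0$,

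$$\mathbb E\,\Sigma(\gamma)\le e^{-t\mu'^2\Psi(\gamma)}\,k\sum_{\ell\ge1}D^\ell q^{\ell-1}\le2Dk\,e^{-t\mu'^2\Psi(\gamma)}. \tag{8}$$

**Step 2: the cut.** Delete a longest edge from each crossing path, and let $U$ be the set of nodes that can still be reached from $H$. Every edge leaving $U$ was deleted, so $w(\partial U)\le\Sigma(\gamma)$.

Any path from $H$ to a typical node outside $K$ contains a crossing subpath. Hence $U\subseteq U'$, where $U'$ is the set of nodes reachable from $H$ without visiting a typical node outside $K$. We bound the size of $U'$.

A node of $U'\setminus K$ ends a path that starts in $K$ and afterwards uses only atypical nodes. The expected number of such paths is at most $k\sum_{\ell\ge1}(Dq)^\ell\le2\nu^2k$. Thus $|U'\setminus K|\le\nu k$ with probability at least $1-2\nu$.

A node of $(U'\cap K)\setminus K_0$ lies in a component of $G[K]$ that is adjacent to an atypical node outside $K$. The expected number of nodes of $K$ with such a neighbor is at most $Dqk\le\nu\delta k$. With probability at least $1-\nu$ there are at most $\delta k$ of them. Join each one that is not in $K_0$ to $K_0$ by a new edge. Lemma C.1 then gives $|U'\cap K|\le(\zeta+\nu)k$.

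Since $|H|\ge(\zeta-\nu)k$, we conclude that $|U\setminus H|\le|U'\setminus H|\le3\nu k$ with probability at least $1-3\nu-o(1)$.

**Step 3: the leakage vanishes.** By Lemma C.2, the quantity $\xi$ of Proposition 2.2 satisfies
$$\xi=O\big(e^{4M^2\gamma}\,\Sigma(\gamma)\log k/k\big).$$
We show that $\xi\to0$ in probability, treating two subsequences separately.

Suppose that $\gamma\le\log k$. Then $\gamma=o(\mu^3)$, so $\mathcal B/\gamma=\Omega(\mu^2\min(1,\gamma^{-2/3}))\to\infty$. By (8), the expectation of the bound on $\xi$ is at most a constant times
$$\exp\big(4M^2\gamma+\tau-(t-o(1))\mathcal B\big)\le\exp\Big(\big(\tfrac1{1+\epsilon}-t+o(1)\big)\mathcal B\Big)\to0.$$

Suppose that $\gamma>\log k$. Then $\mu^3=\omega(\log k)$, so $\mu'^2\Psi(\log k)=\omega(\log k)$. By (8), whp $\Sigma(\log k)\le k^{-4M^2}$. Hence
$$\Sigma(\gamma)\le\Sigma(\log k)^{\gamma/\log k}\le e^{-4M^2\gamma},$$
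and $\xi=O(\log k/k)$.

**Step 4: conclusion.** Whp $\Delta\ge(1+\beta/2)|H|$ and $|K_0\setminus H|\le2\nu k$. Apply Proposition 2.2 to the seeds in $H$. Adding the contributions of the failure event in Step 2, of the seeds outside $H$, and of the nodes outside $H$, we get
$$\limsup_{k\to\infty}\frac{\mathbb E|K_0\setminus S|}k\le3\nu(1+2/\beta)+3\nu+2\nu+2\nu.$$
The output $S$ does not depend on $\nu$, so $\mathbb E|K_0\setminus S|=o(k)$. The bound on false positives follows from $|S|\le\Delta$. A diagonal argument gives the statement for $\beta\to0$. ∎

### B.4 Common setup for Theorems 3.5 and 3.6

The nodes of $K$ are exchangeable and $|K_0|\ge\zeta k/2$ whp. It therefore suffices to fix $s\in K$ and show that whp either $s\notin K_0$ or the conclusion holds.

**Replacing the outside by trees.** Construct $G^\infty$ from $G[K]$ by making each node of $K$ the root of an independent Galton–Watson tree with Poisson($b$) offspring. The new nodes have independent $N(\mu\mathbf e,I_d)$ attributes.

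Fix a constant $A\ge1$ and let $A'=2+2b(A+1)$. Call $(x,\Delta)$ *admissible* if $\Delta\le A'k$ and $x\ge0$ is a finitely supported function on $G^\infty$ that satisfies (3), with $S=\mathrm{supp}(x)$. By Lemma C.3, whp every output with $|S|\le Ak$ corresponds to an admissible pair when $s\in K_0$. Every output with $|S|>Ak$ has $\mathrm{F1}(S)\le2/(A+1)$. It remains to study admissible pairs.

**Constants.** Fix $\eta>0$ with $a(1-\eta)>1$ and $2a(2\eta)^{1/4}<1$. Partition $K=K_1\cup K_2$ with $s\in K_1$ and $|K_2|=\lfloor\eta k\rfloor$. Fix $M\ge1$ so large that Lemma C.5 holds, Lemma C.2 applies to the supercritical graph $G[K_1]$ with some fixed $\nu$, and $b\,\mathbb P(\|Z_i\|\le M)>1$.

The descendants of a tree node that are reached through typical nodes then form a supercritical Galton–Watson tree, which we call its *typical subtree*. Such a tree is almost surely transient when it is infinite [15, 16]. So there is a constant $R$ such that, with positive probability, it has effective resistance at most $R$ from the root to infinity under unit weights. All these constants depend only on $a,b,d$.

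**Tails and bridges.** For $r\in(0,1]$, let
$$N=\lceil1/(2r)\rceil,\qquad z_j=\tfrac\mu2\big(1-(2j+1)r\big)_+.$$
Then $z_N=0$, $0\le z_j-z_{j+1}\le r\mu$, $\mu-2z_0=r\mu$, and $\sum_jz_j^2=\mu^2J(r)$.

A *tail* is a component of $G[K_2]$ that is a path with at most $N$ nodes and has exactly one edge to $K_1$, with this edge incident to an end of the path. The endpoint of this edge in $K_1$ is the *anchor* of the tail. A *bridge* is a tail with nodes $u_{N-1},\dots,u_0$, listed from the anchor, such that:

- $\|X_{u_j}-z_j\mathbf e\|\le1$ for every $j$;
- the tree rooted at $u_0$ has a descending path $u_0,v_0,\dots,v_N$ with $\|X_{v_j}-(\mu-z_j)\mathbf e\|\le1$ for every $j$;
- the typical subtree of $v_N$ has unit-weight resistance at most $R$ to infinity.

With the constant $c_0$ of Lemma C.6, define

$$\theta=c_0^Ne^{-\mu^2J(r)},\qquad\kappa=\frac{e^{-\gamma(r\mu+2M)^2}}{2N+1+R}. \tag{9}$$

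By that lemma, if $N=o(\log k)$ and $\theta k\to\infty$, then whp there are at least $\theta k$ bridges.

Let $\mathcal F$ be the information consisting of $G[K_1]$, $G[K_2]$, all trees, all attributes, the number of neighbors in $K_1$ of each node of $K_2$, and the identities of these neighbors for the nodes that are not in tails. It determines the tails and the bridges. Given $\mathcal F$, the anchors are independent and uniform in $K_1$.

**Flow into a branch.** Let $K^\circ$ be $K$ with all tails removed. The weighted graph $G[K^\circ]$ is determined by $\mathcal F$. A *branch* is a component of $G^\infty\setminus K^\circ$. Each branch $T$ is attached to one node $i\in K^\circ$ by one edge $(i,j)$. Let $\mathcal E_T$ be the energy on the edges of $T$ together with $(i,j)$.

Suppose that $T$ contains a bridge and its anchor $i$ is typical. The $2N+1$ edges from $i$ to $v_N$, and all edges of the typical subtree of $v_N$, have length at most $r\mu+2M$. So the effective conductance from $i$ to infinity through $T$ is at least $\kappa$. The Dirichlet principle [16] gives

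$$\mathcal E_T(f)\ge\kappa f_i^2\quad\text{for every finitely supported } f. \tag{10}$$

Now let $(x,\Delta)$ be admissible, let $T$ be any branch, and let $\phi_T=w_{ij}(x_i-x_j)$ be the flow into $T$. On $T$ we have $Lx=-m$. Summing over $T$ gives $\phi_T=\sum_{v\in T}m_v$. Summation by parts gives
$$\mathcal E_T(x)=x_i\phi_T-\sum_{v\in T}x_vm_v\le x_i\phi_T.$$
Combining these identities with (3) and (10), we obtain

$$\phi_T\ge|S\cap T|,\qquad\text{and}\qquad\phi_T\ge\kappa x_i\ \text{ if $T$ contains a bridge and $i$ is typical.} \tag{11}$$

### B.5 Proof of Theorem 3.5

Let $r$ attain the minimum in (1). By Lemma 3.3, $J(r)\le\Psi(\gamma)\le\gamma^{1/3}$ and hence $N=O(1+\gamma^{1/3})=o(\tau)$. Also $\gamma r\mu\le\sqrt{\gamma\mathcal B}\le\sqrt c\,\tau$. By (9), if $c$ is small enough then for large $k$,
$$\log\frac1{\kappa\theta}\le\mathcal B+(4M\sqrt c+4M^2c)\tau+O(N)\le(1-\epsilon/2)\tau.$$
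Let $\ell=\lfloor\log k/(2\log a)\rfloor$. Then $\kappa\theta\ell\to\infty$, and whp there are at least $\theta k$ bridges.

For $i\in K^\circ$, let $\kappa_i=\kappa$ if $i$ is typical and anchors a bridge, and let $\kappa_i=0$ otherwise. Let $L^\circ$ be the weighted Laplacian of $G[K^\circ]$, and let $Q=L^\circ+\frac12\mathrm{diag}(\kappa_i)$.

Given an admissible pair, let $\sigma_i$ be the number of nodes of $S$ among $i$ and the branches attached to $i$. By (3) and (11), the mass at $i$ plus the flow into its branches is at least $\max(\sigma_i,\kappa_ix_i)$. Therefore, on $K^\circ$,

$$Qx\le\Delta\mathbf 1_s-\sigma/2. \tag{12}$$

Let $F$ be the set of nodes of $K^\circ$ at distance at least $\ell$ from $s$ in $G[K^\circ]$, including those at infinite distance. Consider the weighted random walk on $G[K^\circ]$ that is killed, at each visit to $i$, with probability
$$\frac{\kappa_i}{\kappa_i+2\sum_{j\in K^\circ,\,j\sim i}w_{ij}}.$$
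Let $\rho_i$ be the probability that the walk started at $i$ reaches $F$ alive. Then $\rho=1$ on $F$, $Q\rho\ge0$ on $F$, and $Q\rho=0$ off $F$. By (12),
$$0\le x^TQ\rho\le\Delta\rho_s-\frac12\sum_{i\in F}\sigma_i.$$
A node of $S\cap K$ that is not counted in this sum is within distance $\ell+N$ of $s$ in $G[K]$. The expected number of nodes within that distance is at most $\sum_{j\le\ell+N}a^j=k^{1/2+o(1)}$. Thus whp, for all admissible pairs at once,

$$|S\cap K|\le2A'k\rho_s+o(k). \tag{13}$$

It remains to bound $\rho_s$. Call a node *good* if it is typical, lies in $K_1$, and has degree at most $M$ in $G[K^\circ]$. By Lemmas C.5 and C.6, the following $\mathcal F$-measurable event holds whp: there are at least $\theta k$ bridges, and every path of $\ell$ nodes from $s$ in $G[K^\circ]$ has at least $\ell/2$ good nodes.

Condition on $\mathcal F$ in this event, and run the walk without killing. Its trajectory is independent of the anchors. If it reaches $F$, the nodes it visits beforehand contain a path of $\ell$ nodes from $s$, and hence at least $\ell/2$ good nodes. By Lemma C.4, except with probability $16/(\theta\ell)$, at least $\theta\ell/8$ of these nodes anchor a bridge. Each such node kills the walk with probability at least $\kappa/(3M)$. Therefore
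$$\mathbb E[\rho_s\mid\mathcal F]\le\frac{16}{\theta\ell}+\exp\Big(-\frac{\kappa\theta\ell}{24M}\Big)\to0.$$
By (13), whp $\sup_\Delta\mathrm{F1}(S(\Delta))\le2/(A+1)+o(1)$. Since $A$ is arbitrary, the theorem follows. ∎

### B.6 Proof of Theorem 3.6

We have $\mathcal B\le\mu^2\gamma^{1/3}\le C^{2/3}\gamma$. So for a small enough constant $c_1>0$, Theorem 3.5 with $\epsilon=1/2$ covers the subsequence on which $\gamma\le c_1\tau$. We may therefore assume that $\gamma\to\infty$.

Take $A=3$ and $r=\min(1,C/\mu)$, and write $\gamma'=\min(\gamma,\log k)$. Then $r\mu\le C$ and $N=O(\gamma'^{1/3})$. By Lemma 3.3 and $J(1)=0$, we also have $\mu^2J(r)\le\gamma'/24$. With $C_1=(C+2M)^2+1$, for large $k$,
$$\theta\ge e^{-\gamma'/2}\ge k^{-1/2},\qquad\kappa\ge e^{-C_1\gamma}.$$

Apply Lemma C.2 to $G[K_1]$. Whp it gives an $\mathcal F$-measurable connected set $H\subseteq K_1$ of $\Omega(k)$ typical nodes with Poincaré constant $\Lambda\le e^{C_1\gamma}$. Because of its size, whp $H\subseteq K_0$. By Lemmas C.4 and C.6, whp the set $Y$ of nodes of $H$ that anchor a bridge satisfies $|Y|\ge\theta|H|/4$.

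Let $f$ be finitely supported. Distinct branches have disjoint edge sets, so (4) and (10) give
$$|Y|\bar f^2\le2\sum_{i\in Y}(f_i-\bar f)^2+2\sum_{i\in Y}f_i^2\le2(\Lambda+1/\kappa)\,\mathcal E(f).$$
Consequently, for large $k$,

$$\sum_{i\in H}f_i^2=\sum_{i\in H}(f_i-\bar f)^2+|H|\bar f^2\le\Big(\Lambda+\frac{8(\Lambda+1/\kappa)}\theta\Big)\mathcal E(f)\le e^{(C_1+1)\gamma}\mathcal E(f). \tag{14}$$

Let $(x,\Delta)$ be admissible. Put $t=e^{(C_1+2)\gamma}$ and $f=\min(x,t)$. On every edge, $(f_i-f_j)^2\le(f_i-f_j)(x_i-x_j)$. Hence
$$\mathcal E(f)\le f^TLx=\Delta f_s-f^Tm\le\Delta t.$$
By (14),

$$|\{i\in H:x_i\ge t\}|\le e^{(C_1+1)\gamma}\Delta/t\le A'ke^{-\gamma}=o(k). \tag{15}$$

Call a one-node tail $v$ an *outlier* if $\|X_v\|\ge M+\sqrt{C_1+2}$. By Lemma C.6 and the independence of the attributes, whp there are $\Omega(k)$ outliers. By Lemma C.4, whp at least $c_2k$ nodes of $H$ anchor an outlier, where $c_2>0$ depends only on $C,a,b,d$. These outliers belong to $K_0$.

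If an outlier $v$ with anchor $i\in H$ lies in $S$, then (11) gives $w_{iv}x_i\ge1$. Since $w_{iv}\le1/t$, this forces $x_i\ge t$. By (15), whp $|K_0\setminus S|\ge c_2k/2$ for all admissible pairs.

Thus outputs with $|S|\le3k$ have $\mathrm{F1}(S)\le1-c_2/8$. Larger outputs have $\mathrm{F1}(S)\le1/2$. ∎

### B.7 Proof of Corollary 3.7

If $\mu^3/\tau\to\infty$ and $\gamma=\tau$, then $\gamma=o(\mu^3)$ and $\mathcal B=\Omega(\mu^2\tau^{1/3})=\omega(\tau)$. So Theorem 3.4 applies.

Conversely, suppose that $\mu^3\le C\tau$ along a subsequence, and let $c_1\in(0,1)$ be a small enough constant. Where $\gamma\le c_1\tau$, we have $\mathcal B\le C^{2/3}c_1^{1/3}\tau\le\tau/2$, and Theorem 3.5 applies. Where $\gamma>c_1\tau$, we have $\mu^3\le(C/c_1)\min(\gamma,\log k)$, and Theorem 3.6 applies. ∎

## C Technical lemmas

**Lemma C.1 (Stability of the giant component; [4, Theorem 3.9], see also [14]).** *Consider the Erdős–Rényi graph $G(k,p)$ with $kp\to a>1$. For every $\nu>0$ there is $\delta>0$ such that the following holds whp. Every graph obtained by deleting at most $\delta k$ nodes, and then adding or deleting at most $\delta k$ edges, has a largest component of size between $(\zeta-\nu)k$ and $(\zeta+\nu)k$.*

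**Lemma C.2 (Well-connected core).** *Let $G[K]$ be such a graph, with attributes as in Definition 3.1. Let $0<\nu<\zeta/4$ and take $\delta$ from Lemma C.1. For every sufficiently large constant $M$, whp there is a connected set $H\subseteq K_0$ of at least $(\zeta-\nu)k$ typical nodes with Poincaré constant $2M\delta^{-2}e^{4M^2\gamma}$. The set $H$ depends only on $G[K]$ and the attributes in $K$.*

*Proof.* Whp $G[K]$ has at most $ak$ edges. So for large $M$, whp at most $\delta k$ nodes are atypical or have degree above $M$ in $G[K]$. Delete them, and let $H$ be what remains of $K_0$.

Suppose that some $W\subseteq H$ with $|W|\le|H|/2$ has fewer than $\delta|W|$ edges to $H\setminus W$. Delete these edges, remove $W$ from $H$, and repeat until no such set exists. At most $\delta k$ edges are deleted in total.

By Lemma C.1, the resulting graph has a component with at least $(\zeta-\nu)k$ nodes. Each removed set has at most $|K_0|/2<(\zeta-\nu)k$ nodes, and whp the components of $G[K]$ other than $K_0$ have $O(\log k)$ nodes. So the large component lies in $H$.

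The final graph $G[H]$ has edge expansion at least $\delta$ and maximum degree at most $M$. By Cheeger's inequality [7], its unweighted Laplacian has spectral gap at least $\delta^2/(2M)$. Each of its edges has weight at least $e^{-4M^2\gamma}$, which gives (4). ∎

**Lemma C.3 (Coupling with trees).** *Fix $s\in K$ and $A\ge1$. The graph of Definition 3.2 can be coupled with $G^\infty$, with the same $G[K]$, so that the following holds whp. If $s\in K_0$, then for every $\Delta$ with $|S(\Delta)|\le Ak$, the pair $(x^*,\Delta)$ is admissible after relabeling the nodes outside $K$.*

*Proof.* Reveal $G[K]$ and its attributes, and regard all of $K$ as discovered. In both graphs, run the procedure of Appendix A until it has queried $\lfloor Ak\rfloor+1$ nodes or exhausted the component. A query reveals the edges at a node and the attributes of its neighbors.

In $G^\infty$, each query discovers an independent Poisson($b$) number of new nodes. So whp at most $A'k$ nodes are discovered.

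In $G$, suppose that at most $A'k$ nodes have been discovered so far. The next query finds a previously unrevealed edge to a discovered node with probability $O(k/n)$. The number of new neighbors is $\mathrm{Bin}(n-O(k),b/n)$, which is within total variation distance $O(k/n)$ of Poisson($b$). Hence the two explorations can be made to agree except with probability $O(k^2/n)+o(1)=o(1)$.

Whp some tree rooted in $K_0$ is infinite. For $s\in K_0$ the exploration then does not stop early, so the component of $s$ in $G$ has more than $Ak$ nodes. If $|S(\Delta)|\le Ak$, Proposition 2.1 therefore applies and $x^*$ is supported on queried nodes. It follows that $m$ is the same in both graphs and is supported on discovered nodes. In particular, $\Delta=\sum_im_i\le A'k$. ∎

**Lemma C.4 (Distinct anchors).** *Let $0<\theta\le1$, and choose at least $\theta k$ independent uniform nodes of $K_1$. For a fixed nonempty $W\subseteq K_1$, the probability that fewer than $\theta|W|/4$ distinct nodes of $W$ are chosen is at most $8/(\theta|W|)$.*

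*Proof.* Each node is chosen with probability at least $1-e^{-\theta}\ge\theta/2$. These events are pairwise negatively correlated, because $1-2/|K_1|\le(1-1/|K_1|)^2$. So the number of chosen nodes of $W$ has variance at most its mean, and Chebyshev's inequality gives the result. ∎

**Lemma C.5 (Good nodes on paths).** *In the setting of Appendix B.4, let $M$ be a sufficiently large constant and let $\ell\to\infty$. Then whp every path of $\ell$ nodes from $s$ in $G[K]$ has at least $\ell/2$ nodes that are typical, lie in $K_1$, and have degree at most $M$ in $G[K]$.*

*Proof.* Take $M$ so that $\mathbb P(\|Z_i\|>M)\le\eta$. Consider paths on which at least $\ell/4$ nodes are atypical or lie in $K_2$. Summing over the positions of these nodes, the expected number of such paths is at most $(2a)^\ell(2\eta)^{\ell/4-1}=o(1)$.

Now consider a path on which at least $\ell/4$ nodes have degree above $M$. At least $(M-2)\ell/8$ other edges of $G[K]$ touch it. For a fixed path, the number $B$ of such edges is independent of the edges of the path, and $\mathbb Ee^B\le e^{2a\ell}$. The expected number of these paths is therefore at most $a^\ell e^{2a\ell-(M-2)\ell/8}$, which is $o(1)$ for large $M$. ∎

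**Lemma C.6 (Number of tails and bridges).** *In the setting of Appendix B.4, whp there are $\Omega(k)$ one-node tails. Moreover, there is $c_0=c_0(a,b,d)\in(0,1)$ such that, if $N=o(\log k)$ and $\theta=c_0^Ne^{-\mu^2J(r)}$ satisfies $\theta k\to\infty$, then whp there are at least $\theta k$ bridges.*

*Proof.* Let $j\in\{1,N\}$. Listing the nodes of a tail from its anchor, the expected number of tails with $j$ nodes is at least
$$|K_1|\,(\eta k/2)^j\,(a/k)^j\,(1-a/k)^{jk}\ge2c_3^jk$$
for a constant $c_3>0$. This lower bound is $k^{1-o(1)}$. Changing one edge of $G[K]$ changes the count by at most 2. The Efron–Stein inequality [5] therefore bounds its variance by $4(a/k)\binom k2=O(k)$. So whp there are at least $c_3^jk$ such tails.

For a standard Gaussian vector $Z$ and any real $z$, a change of variables and the symmetry of the unit ball give
$$\mathbb P(\|Z-z\mathbf e\|\le1)=e^{-z^2/2}\,\mathbb E\big[\cosh(z\,\mathbf e^TZ);\ \|Z\|\le1\big]\ge e^{-z^2/2}\,\mathbb P(\|Z\|\le1).$$
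Given $G[K]$, the tails with $N$ nodes are bridges independently of one another. To bound the probability from below, build $v_0,\dots,v_N$ by always following the first child, which exists with probability $1-e^{-b}$. Each of $u_j$ and $v_j$ has the required attribute with probability at least a constant times $e^{-z_j^2/2}$. The resistance condition holds independently with constant probability.

Thus a tail with $N$ nodes is a bridge with probability at least
$$c_4^N\exp\Big(-\sum_jz_j^2\Big)=c_4^Ne^{-\mu^2J(r)}$$
for a constant $c_4>0$. The Chernoff bound gives the result with $c_0=c_3c_4/2$. ∎
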